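# Burn-in of the random walk Metropolis algorithm for subquadratic potentials: Matching bounds in the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** On product targets, the transient phase of the Random Walk Metropolis algorithm is described, as the dimension $n$ tends to infinity, by a nonlinear diffusion. From this limit, Jourdain, Lelièvre and Miasojedow (*Bernoulli* **20** (2014) 1930–1978) argued that a constant acceptance rate is a nearly optimal way to choose the step size. For a Gaussian target and a start at distance $R$, this strategy gives a burn-in time $O(\log R)$, in units of $n$ iterations.

We study the log-concave densities proportional to $\exp(-(1+x^2)^{p/2}/p)$, with $1<p<2$. The initial coordinates are independent copies of $R\xi$, where $\xi$ is Gaussian or a nonzero constant, and $n\to\infty$ before $R\to\infty$. Every fixed acceptance rate in $(0,1/2)$ then needs a time $R^{2-p+o(1)}$, and so does the rate-maximizing strategy of these authors. The smallest burn-in time over all step-size strategies is $\exp(\Theta((\log R)^{(2-p)/p}))$. The lower bound covers every adaptive choice of the variance of an isotropic Gaussian proposal. The upper bound is attained by an acceptance rate which vanishes as $R$ grows.

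## 1. Introduction

The Random Walk Metropolis (RWM) algorithm for the density $\prod_{i=1}^n e^{-V(x_i)}$ proposes, from a point $x\in\mathbb R^n$, the point $y=x+\sigma G$, where $G$ is a standard Gaussian vector. It moves to $y$ with probability
$$1\wedge\exp\Big(\sum_{i=1}^n\big(V(x_i)-V(y_i)\big)\Big).$$
Its only parameter is the step size, which we write $\sigma=\ell/\sqrt n$. For a stationary chain, Roberts, Gelman and Gilks [16] obtained a Langevin limit on the time scale of $n$ iterations. This limit is fastest when the acceptance rate is $0.234$.

The nonstationary case was treated in [4] for Gaussian targets, in [8] for product targets, and in [10] for changes of measure from a Gaussian law. The limit found in [8] is a McKean–Vlasov diffusion. Jourdain, Lelièvre and Miasojedow [7] proved that it converges exponentially fast under a logarithmic Sobolev inequality. They identified the value $\ell^\star$ which maximizes their bound on the rate, and showed that a constant acceptance rate reproduces it closely. Far from equilibrium, $\ell^\star$ has acceptance rate $0.27$, which is also Rechenberg's optimal success rate for the $(1+1)$ evolution strategy [15].

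For a Gaussian target, these strategies reach equilibrium from distance $R$ in time $O(\log R)$. Their definition makes no reference to the tails of the target, so one may hope for a similar performance on other smooth log-concave targets. We ask whether this is so and, if not, what the best choice of step sizes can achieve.

Later results do not, to our knowledge, answer these questions. The RWM bounds of [1, 14], and the lower bounds of [12] for Langevin algorithms with subquadratic potentials, concern a fixed step size. The lower bounds of [2] allow any adaptation, but they measure the difficulty of reaching the tails of the target, under a growth condition common to all the kernels. Geometric convergence of the $(1+1)$ evolution strategy with explicit rates is proved in [11] under strong convexity, and a formal Langevin description of that algorithm is given in [19].

We answer both questions for
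$$V(x)=\tfrac1p(1+x^2)^{p/2}+c_p,\qquad 1<p<2,\tag{1}$$
where $c_p$ makes $\pi=e^{-V}$ a probability density. This potential is strictly convex and satisfies the regularity assumptions of [7, 8]. The law $\pi$ satisfies a Poincaré inequality, but no logarithmic Sobolev inequality. In the limit $n\to\infty$, for a constant or Gaussian initial law at scale $R$, we find the following.

- The strategy $\ell^\star$ and all fixed acceptance rates below $1/2$ need a time $R^{2-p+o(1)}$.
- No strategy has a polylogarithmic burn-in time: all of them need at least $\exp(c(\log R)^{(2-p)/p})$.
- This last bound is attained, up to the constant in the exponent, by a very small acceptance rate. The strategies of [7] therefore lose a factor $R^{2-p-o(1)}$.

The obstruction comes from a few coordinates which lag behind the others. It is present even for the start $(R,\dots,R)$, of the kind used in the experiments of [7], because the algorithm creates the lagging coordinates itself.

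The results are stated in Section 2. Section 3 contains preliminary estimates. The lower and upper bounds are proved in Sections 4 and 5. In Section 6, we show that every adaptive RWM algorithm leads, as $n\to\infty$, to the strategies considered here.

## 2. The controlled dynamics and the main results

In this section, we define the strategies, state the theorems and explain the exponents formally.

### 2.1. Strategies and burn-in times

For $a\ge0$, $b>0$ and $\ell\in(0,\infty)$, let $Z\sim\mathcal N(\ell^2b/2,\ell^2a)$. The coefficients of [7, 8] are
$$\operatorname{acc}(a,b,\ell)=\mathbb E[1\wedge e^{-Z}],\qquad \Gamma=\ell^2\operatorname{acc},\qquad \mathcal G=\ell^2\,\mathbb E[e^{-Z}1_{\{Z>0\}}],\qquad F=\frac{b\Gamma-2a\mathcal G}{b-a},$$
where $F$ is extended by continuity to $a=b$. We set $\Gamma=\mathcal G=F=0$ for $\ell\in\{0,\infty\}$. We also set $\operatorname{acc}=1$ for $\ell=0$ and $\operatorname{acc}=0$ for $\ell=\infty$.

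Throughout, $\xi$ is a fixed random variable which is either nondegenerate Gaussian, with any mean, or a nonzero constant.

**Definition 1.** A *strategy* is a measurable family $(\rho_t)_{t\ge0}$ of probability measures on $[0,\infty]$, together with a solution, with locally bounded coefficients, of
$$dX_t=\Gamma_t^{1/2}\,dW_t-\mathcal G_tV'(X_t)\,dt,\qquad X_0=R\xi.\tag{2}$$
Here $\Gamma_t,\mathcal G_t,F_t$ are the integrals of $\Gamma,\mathcal G,F$ against $\rho_t(d\ell)$, evaluated at
$$a_t=\mathbb E[V'(X_t)^2],\qquad b_t=\mathbb E[V''(X_t)].$$
We say that the acceptance rate at time $t$ lies in an interval if $\operatorname{acc}(a_t,b_t,\ell)$ does for $\rho_t$-almost every $\ell$.

A schedule $\ell(t)$ corresponds to $\rho_t=\delta_{\ell(t)}$. General measures account for random or rapidly varying step sizes. Two feedback rules are studied in [7, Section 4]: $\ell^\alpha$ solves $\operatorname{acc}(a_t,b_t,\ell)=\alpha$, and $\ell^\star$ maximizes $F(a_t,b_t,\ell)$. Our statements about them hold for every corresponding solution of (2). Existence for $\ell^\alpha$ follows from Proposition 2 below.

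Let $\psi_t$ be the law of $X_t$, identified with its density when it has one. Set $H=\int\psi_t\log(\psi_t/\pi)$ and $I=\int\psi_t\,|(\log(\psi_t/\pi))'|^2$. The rule $\ell^\star$ is motivated by the inequality
$$\frac{dH}{dt}\le-\frac{F_t}2\,I,\tag{3}$$
which holds once $H$ is finite. This is the first part of [7, Theorem 2]. Its proof is a computation at a fixed time, so it applies to a time-dependent $\ell$.

Choose $k_0$ with $\pi([-k_0,k_0])=3/4$. We use a weak and a strong notion of burn-in:
$$t_-=\inf\{t:\ \mathbb P(|X_t|\le k_0)\ge1/4\},\qquad t_+=\inf\{t:\ H(\psi_t|\pi)\le1/R\}.$$
Before $t_-$, the total variation distance to $\pi$ exceeds $1/2$. By Pinsker's inequality, $t_-\le t_+$ for $R\ge2$.

For comparison, take $p=2$ and $\xi$ nondegenerate, so that the initial entropy is $O(R^2)$. Lemma 1 below shows that $F_t$ is bounded below for $\ell^\star$ and for $\ell^\alpha$, $\alpha<1/2$. Then (3) and the Gaussian logarithmic Sobolev inequality give $t_+=O(\log R)$.

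From now on, $V$ is given by (1). Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and the law of $\xi$.

**Theorem 1.** *For the strategy $\ell^\star$, and for the strategy $\ell^\alpha$ with any fixed $\alpha\in(0,1/2)$, both $t_-$ and $t_+$ are equal to $R^{2-p+o(1)}$ as $R\to\infty$.*

**Theorem 2.** *For all large $R$, with infima taken over all strategies,*
$$\exp\big(c(\log R)^{(2-p)/p}\big)\le\inf t_-\le\inf t_+\le\exp\big(C(\log R)^{(2-p)/p}\big).$$

The next theorem locates the acceptance rate at which the behavior changes.

**Theorem 3.** (i) *Fix $\alpha_+<1/2$ and $K_0\ge0$. Consider the strategies whose acceptance rate lies in $[\exp(-c(\log R)^{(2-p)/p}),\alpha_+]$ for almost every $t$ such that $a_t\ge K_0$. Uniformly over these strategies, $t_-\ge R^{2-p-o(1)}$.*

(ii) *If $R$ is large and $\alpha\le\exp(-C(\log R)^{(2-p)/p})$, then the strategy $\ell^\alpha$ satisfies*
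$$t_+\le C\alpha^{-1}\log(1/\alpha)(\log R)^2.$$

In the rest of the paper, $R$ is large and
$$\nu=2-p\in(0,1),\qquad q=2p-2,\qquad B=\log R.$$
Note that $p+\nu=2$ and $p-\nu=q$.

### 2.2. A formal derivation of the exponents

This subsection is heuristic and is not used in the proofs. After a change of time, (2) is a Langevin diffusion whose temperature decreases, as in simulated annealing [9]. With acceptance rate $\alpha$, the energy is dissipated at a fraction $\eta\approx1/\log(1/\alpha)$ of the rate of the gradient flow.

A bulk of width $R$ thus collapses in Langevin time $R^\nu/\eta$, whereas a coordinate at $x$ needs a time $x^\nu$ to return. The coordinates beyond $R\eta^{-1/\nu}$ are left behind. Their proportion is about $\exp(-\eta^{-p/\nu})$, and they contribute about $R^q\exp(-\eta^{-p/\nu})$ to $a_t$.

As long as $a_t$ is large, the temperature stays high. The lagging coordinates are therefore harmless only if $\eta^{-p/\nu}\gtrsim B$, that is, $\log(1/\alpha)\gtrsim B^{\nu/p}$. Otherwise they must return with the small steps imposed by the collapsed bulk, which takes a time $R^\nu$.

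## 3. Preliminary estimates

In this section, we rewrite (2) as a Langevin diffusion and collect estimates which hold for every strategy.

### 3.1. The effective temperature

Write $\langle x\rangle=(1+x^2)^{1/2}$. The function $V''$ is decreasing on $\mathbb R_+$, is equivalent to $(p-1)x^{-\nu}$ at infinity, and satisfies
$$(p-1)\langle x\rangle^{-\nu}\le V''(x)\le\langle x\rangle^{-\nu}.$$
Moreover $\langle x\rangle^q-1\le V'(x)^2\le|x|^q$, and $V'(x)\ge x^{p-1}/2$ for $x\ge1$.

We measure the width of $\psi_t$ by $L=(\mathbb E\langle X_t\rangle^p)^{1/p}$. The Jensen and Cauchy–Schwarz inequalities give
$$a\le L^q,\qquad cL^{-\nu}\le b\le1,\qquad b\ge c(1+a)^{-\nu/q},\qquad 1+a\ge\frac{L^{2p}}{\mathbb E\langle X_t\rangle^2}.\tag{4}$$

When $\mathcal G_t>0$, define $T=\Gamma_t/(2\mathcal G_t)$ and $\eta=F_t/(2\mathcal G_t)$, so that $a-bT=\eta(a-b)$. Let $\Phi$ be the standard normal distribution function. The following lemma is proved in the Appendix.

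**Lemma 1.** *At any time at which $\mathcal G_t>0$, the following hold, with universal constants except in* (e).

(a) *$T\ge1/2$, $0<\eta<1$, $b\mathcal G_t\le3$ and $a\mathcal G_t^2\le\Gamma_t$.*

(b) *If $a\ge b$, then $b\mathcal G_t\le Ce^{-1/(5\eta)}$.*

(c) *If the acceptance rate is at least $\alpha\in(0,1/2)$, then $\eta\ge c/\log(1/\alpha)$.*

(d) *If it is at most $\alpha<1/2$ and $a\ge b$, then $a-bT\le a/(1+\Phi^{-1}(\alpha)^2)$.*

(e) *If it equals $\alpha\le\alpha_+<1/2$, then $b\mathcal G_t\ge c(\alpha_+)\,\alpha$.*

We now use the clock $\tau(t)=\int_0^t\mathcal G_r\,dr$, and regard $\psi,a,b,L,T,\eta$ as functions of $\tau$. Since $\Gamma_t=0$ when $\mathcal G_t=0$, we have $X_t=Y_{\tau(t)}$, where
$$dY_\tau=-V'(Y_\tau)\,d\tau+dM_\tau.$$
Here $M$ is a Gaussian martingale independent of $Y_0$. Its increment over $[\tau',\tau]$ has variance $2A(\tau',\tau)$, where $A(\tau',\tau)=\int_{\tau'}^\tau T$.

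By Lemma 1(a), for $\tau'\le\tau\le\tau(t)$,
$$\int_0^\tau b\le3t,\qquad\Big(\int_{\tau'}^\tau\sqrt a\Big)^2\le2t\,A(\tau',\tau).\tag{5}$$
Itô's formula and (4) give
$$\frac{d}{d\tau}\frac{L^p}p=bT-a=-\eta(a-b),\qquad T\le\max(1,a/b)\le CL^p.\tag{6}$$

Let $Q_h$ be the flow of $\dot x=-V'(x)$. For $x\ge0$,
$$x^\nu-\nu h\le Q_h(x)^\nu\le(x^\nu-\nu h)_++C,\qquad |Y_{\tau+h}-Q_h(Y_\tau)|\le\operatorname*{osc}_{[\tau,\tau+h]}M.\tag{7}$$
The first two inequalities hold because $1/V'(x)-x^{1-p}$ is nonnegative on $(0,\infty)$ and integrable on $[1,\infty)$. For the last one, start from the last zero of the difference and use that $V'$ is increasing.

### 3.2. Smoothing, tails and concavity

**Lemma 2.** *For $\tau>0$, $\|\psi_\tau\|_2^4\le C/A((\tau-1)_+,\tau)$.*

*Proof.* Nash's inequality [13] states that $\|f\|_2^6\le C\|f'\|_2^2\|f\|_1^4$. With $N=\|\psi_\tau\|_2^2$, the Fokker–Planck equation gives
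$$N'=-2T\|\psi_\tau'\|_2^2+\int V''\psi_\tau^2\le-cTN^3+N.$$
Hence $(N^{-2})'\ge2cT-2N^{-2}$, and we integrate this inequality. ∎

**Lemma 3.** *Let $C_0=12/(1-2^{-\nu})$. Given $\tau$ and $x\ge1$, set*
$$x_j=2^jx,\qquad \tau_j=(\tau-C_0x_j^\nu)_+,\qquad L_j=\sup_{[\tau_j,\tau]}L.$$
*Then, for every integer $N\ge0$,*
$$\mathbb P(|Y_\tau|>2x)\le C\sum_{j=0}^Ne^{-c(x_j/L_j)^p}+\mathbb P(|Y_{\tau_N}|>4x_N).$$
*The last term can be omitted if $\tau_N=0$.*

*Proof.* Let $\tau'\le\tau-12x^\nu$, and suppose that $Y_\tau>2x$ and $|Y_{\tau'}|\le4x$. Let $u$ be the last time in $[\tau',\tau]$ at which $Y\le x$, or $u=\tau'$ if there is none. Then
$$Y_\tau\le Y_u+M_\tau-M_u-V'(x)(\tau-u).$$
Since $V'(x)(\tau-\tau')\ge6x$, in both cases
$$\sup_{u\in[\tau',\tau]}\Big(M_\tau-M_u-\tfrac12V'(x)(\tau-u)\Big)\ge x.$$
Let $\bar T=\sup_{[\tau',\tau]}T$. The exponential maximal inequality, applied to the time reversal of $M$, bounds the probability of this event by $\exp(-xV'(x)/(2\bar T))$. The case $Y_\tau<-2x$ is symmetric, so
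$$\mathbb P(|Y_\tau|>2x)\le2e^{-x^p/(4\bar T)}+\mathbb P(|Y_{\tau'}|>4x).$$
For $\tau'=0$ and any $\tau$, the same argument gives this bound with last term $\mathbb P(|Y_0|>x)\le Ce^{-c(x/L(0))^p}$.

Apply these inequalities successively at the levels $x_0,x_1,\dots$ and the times $\tau,\tau_0,\tau_1,\dots$, bounding $\bar T$ by (6). Stop if time $0$ is reached. ∎

In particular, as long as $L$ has remained below $CR$, we have $\mathbb P(|Y_\tau|>x)\le Ce^{-c(x/R)^p}$. Since $p>1$, this gives
$$\mathbb E\langle Y_\tau\rangle^2\le CR^2,\qquad\mathbb E\big[Y_\tau^21_{\{|Y_\tau|>RB\}}\big]\le R^{-10}.\tag{8}$$

Let $\bar\tau=\inf\{\tau:a\le2\}$. By (6), $L$ is nonincreasing on $[0,\bar\tau]$, so (8) holds there. On this interval $L^p$ decreases at rate at most $CR^q$, from a value of order $R^p$. The last inequality in (4) then shows that
$$a(\tau)\ge cR^q\quad\text{for }\tau\le cR^\nu.\tag{9}$$

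**Lemma 4.** *For $\tau>0$, the function $x\mapsto\Phi^{-1}(\mathbb P(|Y_\tau|\le x))$ is concave on $(0,\infty)$.*

*Proof.* Ehrhard's inequality [6] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets, for any Gaussian measure $\gamma$. The conclusion therefore holds for any convex function of a Gaussian vector.

By Tanaka's formula, $|Y|$ has the law of the same diffusion reflected at $0$. Its projected Euler scheme, with step $\delta\le1$, is
$$Z_0=R|\xi|,\qquad Z_{k+1}=\big(Z_k-\delta V'(Z_k)+M_{(k+1)\delta}-M_{k\delta}\big)_+.$$
The map $z\mapsto z-\delta V'(z)$ is convex and nondecreasing on $\mathbb R_+$. By induction, $Z_k$ is a convex function of $\xi$ and the increments of $M$. The scheme converges in law as $\delta\to0$, and $|Y_\tau|$ has no atom, so the concavity passes to the limit. ∎

## 4. Lower bounds

All our lower bounds follow from one statement. Unless the dissipation $\eta$ is made very small, bringing $a$ down forces $\int b\,d\tau$ to be large. By (5), the elapsed time is then large as well.

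### 4.1. The cost of the lagging coordinates

**Proposition 1.** *There is $c_0\in(0,1]$ such that the following holds with $\Lambda=c_0B^{\nu/p}$. Consider a sequence of strategies with $R\to\infty$, and numbers $2\le K\le R^{o(1)}$. Assume that $\tau_*=\inf\{\tau:a\le K\}$ is reached, and that:*

(H1) *$\int_0^{\tau_*}b\,1_{\{\eta<1/\Lambda\}}\,d\tau\le1$;*

(H2) *if $\xi$ is constant, then $A(0,\tau_*)\ge R^{2-o(1)}$.*

*Then $\int_0^{\tau_*}b\,d\tau\ge R^{\nu-o(1)}$.*

*Proof.* On $[0,\tau_*]$ we have $a\ge2b$, the function $L$ is nonincreasing, and (8) holds. Let $\mathcal B=\{\tau\le\tau_*:\eta<1/\Lambda\}$. By (6), (H1) and (4),
$$a-bT\ge\frac a{2\Lambda}\ \text{ outside }\mathcal B,\qquad|\mathcal B\cap[\tau,\tau_*]|\le CL(\tau)^\nu.\tag{10}$$
We count time backwards from $\tau_*$ and write
$$\hat Y(s)=Y_{\tau_*-s},\qquad\hat L(s)=L(\tau_*-s),\qquad D(s)=(\nu s)^{1/\nu}.$$
By (7), $D(s)$ is essentially the distance from which the gradient flow returns in time $s$.

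*Step 1: a truncated energy estimate.* Let $1\le r\le RB$ and $B^3\max(r,\hat L(h))^\nu\le h\le\tau_*$. Suppose that $\mathbb E[V'(Y)^21_{\{|Y|>r\}}]\le\delta$ on $[\tau_*-h,\tau_*]$. We claim that
$$a\le16B(\delta+1/R)\ \text{ on a subset of }[\tau_*-h,\tau_*]\text{ of measure at least }h/8.\tag{11}$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $V_r$ by $V_r(0)=0$ and $V_r'(x)=V'(x)\chi(|x|/r)$. Then
$$V_r''\le V'',\qquad 0\le V_r\le C\min\big(r^p,\ r^\nu(V')^2\big).$$
Thus $\mathcal E=\mathbb E V_r(Y)$ satisfies
$$\mathcal E'\le bT-a+\delta\le-\frac a{2\Lambda}1_{\mathcal B^c}+\delta,\qquad \mathcal E\le Cr^\nu a.$$
By (10), $\mathcal B$ occupies at most $h/4$ of the interval. Since $\Lambda\le B$, Gronwall's lemma gives, at the midpoint,
$$\mathcal E\le Cr^pe^{-cB^2}+\delta h/2\le1/R+\delta h/2.$$
The integral of $a$ over the part of the second half outside $\mathcal B$ is therefore at most $2\Lambda(1/R+\delta h)$. That part has measure at least $h/4$, and Markov's inequality proves (11).

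If $\tau_*\ge B^3(RB)^\nu$, we may take $r=RB$ and $\delta=R^{-10}$, and (11) contradicts $a\ge2$. Together with (9), this gives
$$cR^\nu\le\tau_*\le B^4R^\nu.\tag{12}$$

*Step 2: the remaining noise is small.* We show that there is $C_1\ge1$ such that, for $R^{3\nu/4}\le s\le\tau_*$,
$$A(\tau_*-s,\tau_*)\le\frac{CD(s)^2}B,\qquad\mathbb P\big(|\hat Y(s)|\ge C_1D(s)\big)\le2R^{-q/2}.\tag{13}$$
Write $D=D(s)$. Since $a(\tau_*)\le K$,
$$\mathbb P(|Y_{\tau_*}|\ge D)\le K/V'(D)^2\le R^{-q/2}.$$

By concavity, $V'(z)\le V'(D)+V''(D)(z-D)$ for $z\ge0$. Also $sV''(D)\le1/\nu$ and $sV'(D)\le D/\nu$. Tanaka's formula and variation of constants yield
$$|Y_{\tau_*}|-D\ge e^{-sV''(D)}\big(|\hat Y(s)|-D\big)-D/\nu+N.$$
Here $N$ is a centered Gaussian variable, independent of $\hat Y(s)$, with variance at least $2e^{-2/\nu}A(\tau_*-s,\tau_*)$.

Using $|\hat Y(s)|\ge0$, we get $\Phi(-CD/\sqrt{A(\tau_*-s,\tau_*)})\le R^{-q/2}$, which is the first bound. Using $\mathbb P(N\ge0)=1/2$, we get the second one with $C_1=1+e^{1/\nu}/\nu$.

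*Step 3: most coordinates enter the region $\{|\hat Y(s)|\le\kappa D(s)\}$.* Fix $\kappa\in(0,1)$ with $(p-1)\kappa^{-\nu}<1$. We find $s_1=R^{\nu-o(1)}$ such that
$$\Omega_1=\{|\hat Y(s)|>\kappa D(s)\text{ for all }s\in[s_1,\tau_*]\}$$
has probability at most $R^{-c}$.

If $\xi$ is nondegenerate, take $s_1=\tau_*$. The second bound in (13), at $s=\tau_*$, forces $D(\tau_*)\ge cR\sqrt B$. The claim follows from the Gaussian tail of $\xi$.

Suppose now that $\xi$ is constant, say positive. Choose $\epsilon_0\in(0,1)$ such that $V''(\kappa D(s))\le(1-\epsilon_0)/(\nu s)$ for large $s$. Put $\Sigma_0^2=A(0,\tau_*)$. By (H2), (13) and (12),
$$R^{1-o(1)}\le\Sigma_0\le D(\tau_*)\le R^{1+o(1)}.$$
Define $s_1$ by
$$\Big(\frac{D(s_1)}{D(\tau_*)}\Big)^{\epsilon_0}=\frac{\Sigma_0}{C_1D(\tau_*)}.$$
Then $s_1=R^{\nu-o(1)}$ and $D(s_1)\le\Sigma_0$. By (13), $\Sigma^2:=2A(0,\tau_*-s_1)\ge\Sigma_0^2$.

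On $[0,\tau_*-s_1]$, let $\widetilde Y$ be the solution driven by $M_\tau+2A(0,\tau)/\Sigma$ instead of $M_\tau$. This shift has Cameron–Martin norm one and total size $\Sigma$. The difference $\Delta=\widetilde Y-Y$ is nonnegative. On $\Omega_1$, the process $Y$ stays positive, and monotonicity of $V''$ gives
$$\Delta'\ge\frac{2T}\Sigma-\frac{1-\epsilon_0}{\nu(\tau_*-\tau)}\,\Delta.$$
Hence, on $\Omega_1$,
$$\widetilde Y_{\tau_*-s_1}\ge\Delta_{\tau_*-s_1}\ge\Sigma\Big(\frac{D(s_1)}{D(\tau_*)}\Big)^{1-\epsilon_0}\ge C_1D(s_1).$$
The Cameron–Martin formula, the Cauchy–Schwarz inequality and (13) give $\mathbb P(\Omega_1)\le(2eR^{-q/2})^{1/2}$.

*Step 4: confinement.* We show that there is $s_2=cs_1$ such that, for each $\varepsilon>0$, some $c_\varepsilon>0$ and all large $R$,
$$\mathbb P\big(|\hat Y(s)|\ge\varepsilon D(s)\big)\le R^{-c_\varepsilon}\qquad(R^{3\nu/4}\le s\le s_2).\tag{14}$$

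Choose $\varepsilon_1>0$ with $6\varepsilon_1^\nu<\min(\varepsilon^\nu,1-\kappa^\nu)$. Let $\Omega_2$ be the event that $\operatorname{osc}_{[\tau_*-s,\tau_*]}M\le\varepsilon_1D(s)$ for all $s\in[R^{3\nu/4},\tau_*]$. By (13) and a union bound over $O(B)$ dyadic values of $s$,
$$\mathbb P(\Omega_2^c)\le CBR^{-c\varepsilon_1^2}.$$

Put $y(s)=(|\hat Y(s)|/D(s))^\nu$. On $\Omega_2$, (7) and the subadditivity of $x^\nu$ give, for $s'\in[s/2,s]$,
$$y(s')\le\Big(1-\frac s{s'}\big(1-y(s)\big)\Big)_++3\varepsilon_1^\nu.$$
Outside $\Omega_1$, we have $y(s)\le\kappa^\nu$ for some $s\ge s_1$. From there, each halving of $s$ lowers $y$ by at least $(1-\kappa^\nu)/2$, until $y\le1/2$. At all later halving points $y\le3\varepsilon_1^\nu$, and between these points $y\le6\varepsilon_1^\nu$. The number of halvings needed depends only on $\kappa$ and $\nu$. This proves (14).

*Step 5: the bulk collapses early.* Let $\varrho(s)=\hat L(s)/D(s)$. We show that, if $c_0$ is small enough, then
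$$\varrho(s_3)\le B^{-20/\nu}\quad\text{for some }s_3=R^{\nu-o(1)}.\tag{15}$$

Let $s\le s_2$ with $s=R^{\nu-o(1)}$, and write $l=\hat L(s)$ and $D=D(s)$. Let $\varepsilon$ be a small constant. In this step, the constants $c,C$ depend neither on $\varepsilon$ nor on $c_0$. By (14) and (8), $\varrho(s)\le2\varepsilon$ for large $R$. Suppose that
$$\varrho(s)\ge B^{-20/\nu}\quad\text{and}\quad\varrho(s/4)\ge\varrho(s)/2.\tag{16}$$
Then $l=R^{1-o(1)}$, and $cl\le L\le l$ on $[\tau_*-s,\tau_*-s/4]$.

Take $\tau\in\mathcal J=[\tau_*-s/2,\tau_*-s/4]$ and $x\in[l,\varepsilon D]$. Apply Lemma 3 with the first $N$ such that $x_N\ge\varepsilon D$. For small $\varepsilon$, we have $\tau_N\ge\tau_*-s$. Hence, by (14),
$$\mathbb P(|Y_\tau|>2x)\le Ce^{-c(x/l)^p}+R^{-c_\varepsilon}.$$
For $x>\varepsilon D$, this bound follows directly from (14). Integrating up to $RB$ and using (8), we obtain
$$\mathbb E\langle Y_\tau\rangle^2\le Cl^2+CB^2R^{2-c_\varepsilon}\le Cl^2.$$
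By (4), $a\ge cl^q$ on $\mathcal J$.

We now write two balances over $\mathcal J$. First, $|\mathcal B\cap\mathcal J|\le Cl^\nu\le s/8$ for small $\varepsilon$. So (6) and (10) give $l^p\ge csl^q/\Lambda$, that is,
$$\varrho(s)^\nu\ge c/\Lambda.\tag{17}$$
Second,
$$\frac d{d\tau}\mathbb EY^2=2T-2\mathbb E[YV'(Y)]\le2T-2(L^p-1).$$
Integrating and using (13), we get $csl^p\le Cl^2+CD^2/B$. This reads $\varrho(s)^p\le C\varrho(s)^2+C/B$. Since $\varrho(s)\le2\varepsilon$ and $p<2$, for small $\varepsilon$ we obtain
$$\varrho(s)^p\le C/B.\tag{18}$$

Together, (17) and (18) give $\Lambda\ge cB^{\nu/p}$. We fix $c_0$ smaller than this constant, so that (16) is impossible. Along $s_2,s_2/4,s_2/16,\dots$, the ratio $\varrho$ is therefore at least halved at each step, until it falls below $B^{-20/\nu}$. This takes $O(\log B)$ steps, which proves (15).

*Step 6: a long wait at small $a$.* Put
$$h=s_3/B,\qquad r=D(h)B^{-4/\nu}=D(s_3)B^{-5/\nu},\qquad x_\pm=D(s_3\pm h),\qquad Z=|\hat Y(s_3)|.$$
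By (6) and (15), $A(\tau_*-s_3,\tau_*)\le Cs_3\hat L(s_3)^p\le Cr^2B^{-10}$. Outside an event of probability at most $R^{-10}$, the oscillation of $M$ on $[\tau_*-s_3,\tau_*]$ is thus at most $r/2$. In that case, (7) shows that:

- if $Z>x_+$, then $|Y_{\tau_*}|\ge D(h)/2$;
- if $Z\le x_-$, then $|Y_\tau|\le r$ for all $\tau\in[\tau_*-h,\tau_*]$.

The first implication and $a(\tau_*)\le K$ give $\mathbb P(Z>x_+)\le R^{-q+o(1)}$.

We transfer this bound to $x_-$. By Lemma 4, $g(x)=\Phi^{-1}(\mathbb P(Z\le x))$ is concave. By Markov's inequality, it is nonnegative at $x_0=2\hat L(s_3)$, and $x_0=o(x_-)$. Therefore
$$g(x_-)\ge\frac{x_--x_0}{x_+-x_0}\,g(x_+)\ge(1-o(1))\sqrt{2qB},$$
so that $\mathbb P(Z>x_-)\le R^{-q+o(1)}$.

The second implication and (8) now give, on $[\tau_*-h,\tau_*]$,
$$\mathbb E[V'(Y)^21_{\{|Y|>r\}}]\le(RB)^qR^{-q+o(1)}+R^{-10}\le R^{o(1)}.$$
Since $\hat L(h)\le r$ and $B^3r^\nu\le h$, we may apply (11). It gives $a\le R^{o(1)}$ on a set of measure at least $h/8=R^{\nu-o(1)}$. On that set $b\ge R^{-o(1)}$, by (4). ∎

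### 4.2. Proof of the lower bounds

We first relate $t_-$ to the temperature. Suppose that $t_-<\infty$, and let $\tau_1=\tau(t_-)$. Then, for large $R$,
$$\tau_1\ge1\quad\text{and}\quad A(\tau_1-1,\tau_1)\le C.\tag{19}$$
Indeed, $\mathbb P(|Y_{\tau_1}|\le k_0)\ge1/4$. So $\tau_1>0$ and $\|\psi_{\tau_1}\|_2\ge c$, and Lemma 2 gives $A((\tau_1-1)_+,\tau_1)\le C$. If $\tau_1<1$, then $|Y_{\tau_1}|\ge e^{-1}R|\xi|-\operatorname{osc}_{[0,\tau_1]}M$. The right-hand side tends to infinity in probability, which is a contradiction.

*Proof of the lower bound in Theorem 2.* Suppose that $t_-\le e^{\Lambda/10}$ along a sequence of strategies with $R\to\infty$. Since $\nu<p$, this bound is $R^{o(1)}$.

By (5) and (19), $a\le Ct_-$ at some point of $[\tau_1-1,\tau_1]$. Thus $\tau_*\le\tau_1$ for $K=Ce^{\Lambda/10}$. By Lemma 1(b), the integral in (H1) is at most $Ct_-e^{-\Lambda/5}$, which is less than $1$. By (5) and (9), $A(0,\tau_*)\ge cR^2/t_-$, which gives (H2).

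Proposition 1 and (5) yield $3t_-\ge R^{\nu-o(1)}$, a contradiction. ∎

*Proof of Theorem 3(i).* We may assume $t_-<\infty$. Whenever $a\ge\max(K_0,2)$, Lemma 1(d) gives
$$T\ge c'a/b\ge c'a,\tag{20}$$
where $c'$ depends only on $\alpha_+$. In view of (19), there is a constant $K\ge\max(K_0,2)$ for which $\tau_*\le\tau_1$. If the constant $c$ in the statement is small enough, Lemma 1(c) gives $\eta\ge1/\Lambda$ on $[0,\tau_*]$. So (H1) holds.

To check (H2), let $\xi$ be constant. Take $\tau'=cR^\nu$ so small that (9) holds on $[0,\tau']$ and $Q_{\tau'}(R|\xi|)\ge R|\xi|/2$. Suppose that $A(0,\tau')\le R^2/B^2$. By (7), $|Y|\ge R|\xi|/4$ on $[0,\tau']$, except with probability $Ce^{-cB^2}$. Hence $b\le CR^{-\nu}$ on this interval. Then (20) and (9) give $A(0,\tau')\ge cc'R^2$, a contradiction.

So (H2) holds, and we conclude by Proposition 1 and (5). ∎

The lower bounds in Theorem 1 follow. This is immediate for $\ell^\alpha$. For $\ell^\star$, [7, Lemma 3] states that $\ell^\star\sim x^\star\sqrt a/b$ as $a/b\to\infty$, where $x^\star\simeq1.22$. By formula (23) below, the acceptance rate then tends to $\Phi(-x^\star/2)\simeq0.27$. Since $b\le1$, Theorem 3(i) applies with a large $K_0$.

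## 5. Upper bounds

In this section, the strategy is $\ell^\alpha$ or $\ell^\star$. We combine (3) with a weak logarithmic Sobolev inequality, in the spirit of [3]. Its proof uses the transport argument of [5].

**Lemma 5.** *Let $r\ge1$, and let $\psi$ be a smooth positive density with finite second moment. Then*
$$H(\psi|\pi)\le Cr^\nu I(\psi|\pi)+\int_{|x|>r}x^2(\psi+\pi).$$

*Proof.* Let $\Theta$ be the increasing map which sends $\psi$ to $\pi$, and let $f=(\log(\psi/\pi))'$. We have $\psi=(\pi\circ\Theta)\,\Theta'$ and $\log\Theta'\le\Theta'-1$. Integration by parts then gives
$$H\le\int\Big[(x-\Theta)f-\big(V(\Theta)-V(x)-V'(x)(\Theta-x)\big)\Big]\psi.$$
Where $|x|\le r$ and $|\Theta|\le r$, the subtracted term is at least $cr^{-\nu}(\Theta-x)^2$, so the bracket is at most $Cr^\nu f^2$. Elsewhere, it is at most $f^2+x^21_{\{|x|>r\}}+\Theta^21_{\{|\Theta|>r\}}$. ∎

Let $S=-\int\psi\log\psi$, so that $H=L^p/p+c_p-S$. For $\tau\ge1$, Lemma 2 and $T\ge1/2$ give $S\ge-\log\|\psi\|_2^2\ge-C$. Also, the entropy inequality $\int g\psi\le H+\log\int e^g\pi$, with $g=V/2$, bounds $L^p$ in terms of $H$. Thus
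$$H\le CL^p\quad\text{and}\quad L^p\le C(1+H)\qquad(\tau\ge1).\tag{21}$$
Since $H$ is nonincreasing, it follows that $L\le CR$ at all times. So (8) always holds.

*Proof of the upper bound in Theorem 1.* Here the constants may depend on $\alpha$. By Lemma 1(c), (e) and $b\le1$, the strategy $\ell^\alpha$ has $F=2\eta\mathcal G\ge c$, whatever the values of $a$ and $b$. The same is then true of $\ell^\star$, which maximizes $F$.

Since $\mathcal G\ge F/2$, the clock reaches $1$ in bounded time, and then $H\le CR^p$. By (3), (8) and Lemma 5 with $r=RB$,
$$\frac{dH}{dt}\le-c(RB)^{-\nu}(H-R^{-9}).$$
Hence $t_+\le CR^\nu B^{1+\nu}$. ∎

*Proof of Theorem 3(ii).* Let $\lambda=\log(1/\alpha)\ge C_2B^{\nu/p}$, where $C_2$ is a large constant.

*The tail follows the bulk.* On $[0,\bar\tau]$, Lemma 1(c), (d) and (6) give
$$\frac{ca}\lambda\le-\frac d{d\tau}L^p\le\frac{Ca}\lambda.$$
In particular, $\bar\tau<\infty$. Since $a\le L^q$, the function $L^\nu$ decreases at rate at most $C/\lambda$. For $\tau\le\bar\tau$, in the notation of Lemma 3, this gives $L_j^\nu\le L(\tau)^\nu+Cx_j^\nu/\lambda$. Hence
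$$(x_j/L_j)^p\ge c\min\big((x_j/L(\tau))^p,\ \lambda^{p/\nu}\big).$$
Take the first $N$ with $x_N\ge RB$, so that $N\le CB$. If $C_2$ is large enough, Lemma 3 and (8) yield
$$\mathbb P(|Y_\tau|>2x)\le Ce^{-c(x/L(\tau))^p}+R^{-9}\qquad(x\ge L(\tau)).\tag{22}$$

With (8), this implies $\mathbb E\langle Y_\tau\rangle^2\le CL^2$. By (4), $a\ge cL^q$ on $[0,\bar\tau]$. Consequently
$$L(\bar\tau)\le C,\qquad\int_0^{\bar\tau}L^{-\nu}\,d\tau\le C\lambda\log\frac{L(0)}{L(\bar\tau)}\le C\lambda B.$$

*The time needed to reach $\bar\tau$.* By Lemma 1(e), $dt\le C\alpha^{-1}b\,d\tau$, so we need to bound $\int b$. Let $J=\int(\psi')^2/\psi$. Then $S'=TJ-b$ and $\|\psi\|_\infty\le\sqrt J$. Since $\nu<1$,
$$b\le\int|x|^{-\nu}\psi\le C\|\psi\|_\infty^\nu\le CJ^{\nu/2}.$$
Lemma 1(d) gives $T\ge ca/b$, and hence $TJ\ge cb\,(bL^\nu)^{q/\nu}$. So $TJ\ge2b$ unless $b\le CL^{-\nu}$. In either case,
$$b\le S'+CL^{-\nu}.$$
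We have $S(1)\ge-C$, and $S(\bar\tau)\le C$ because $H\ge0$. Since $b\le1$ on $[0,1]$, we obtain $\int_0^{\bar\tau}b\le C\lambda B$. Thus $\bar\tau$ is reached by the time $C\lambda B/\alpha$.

*The final phase.* By (21), both $H$ and $L$ remain bounded after $\bar\tau$. For $\tau\ge\bar\tau$ we therefore have $L_j^\nu\le C+Cx_j^\nu/\lambda$, and (22) holds with a constant in place of $L(\tau)$. Lemma 5 with $r=B$, together with (3), (8) and Lemma 1(c), gives
$$\frac{dH}{d\tau}\le-\eta I\le-\frac c{\lambda B^\nu}(H-R^{-2}).$$
So $H\le1/R$ after the clock has advanced by a further $C\lambda B^{1+\nu}$. This takes a time at most $C\lambda B^2/\alpha$. ∎

The upper bound in Theorem 2 follows by taking $\alpha=\exp(-C_2B^{\nu/p})$.

## 6. Back to the RWM algorithm

### 6.1. Limits of adaptive algorithms

The convergence theorem of [8] concerns a fixed $\ell$. We extend it to arbitrary adaptation for the potential (1). We use the one-step expansion of [8] and the usual compactness argument for relaxed controls.

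Fix $R$, and start the chain from independent copies of $R\xi$. At iteration $k$, the step size $\ell_k/\sqrt n$ may depend in any way on $n$, on the past and on auxiliary randomness. It is chosen before the next Gaussian vector and acceptance variable are drawn. Let $\mu_k$ be the empirical measure of the coordinates.

**Proposition 2.** *The processes $(\mu_{\lfloor nt\rfloor})_{t\ge0}$ form a tight sequence. Every limit point is almost surely the flow of marginal laws of a strategy.*

*Suppose moreover that, for all $t,\varepsilon>0$, the number of iterations $k\le nt$ whose conditional acceptance probability lies outside $[\alpha_--\varepsilon,\alpha_++\varepsilon]$ is $o(n)$ in probability. Then the strategy can be chosen with acceptance rate in $[\alpha_-,\alpha_+]$ at almost every time.*

*Proof.* Fix a horizon $t$. The constants may now depend on $R$ and $t$.

One iteration raises $n\mu_k(V)$ by at most $-\log U_{k+1}$, where $U_{k+1}$ is the uniform acceptance variable. So, with probability tending to one, $\mu_k(\langle x\rangle^p)\le C$ for all $k\le nt$. We stop the chain if this fails.

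This moment bound defines a weakly compact set of measures. On this set, $a=\mu((V')^2)$ and $b=\mu(V'')$ are continuous, because $q<p$. They satisfy $a\le C$ and $b\ge c$, so that $\operatorname{acc}\le Ce^{-c\ell^2}$. Hence $\Gamma$, $\mathcal G$ and $\operatorname{acc}$ are bounded continuous functions of $(\mu,\ell)$, for $\ell\in[0,\infty]$.

Suppose first that $\ell=\ell_k>(\log n)^2$, and put $\sigma=\ell/\sqrt n$. The proposed energy increment is $\sigma\sum_iV'(x_i)G_i$ plus a sum of nonnegative Taylor remainders. The $i$th remainder is at least $c\min(\sigma^2,\sigma)$ when $|x_i|\le C$ and $|G_i|\ge1$. Except with conditional probability $O(n^{-2})$, there are at least $n/10$ such indices and the linear term exceeds $-C\ell\log n$. The increment is then at least
$$c\ell\min(\ell,\sqrt n)-C\ell\log n\ge(\log n)^2.$$
Such a proposal is therefore accepted with conditional probability $O(n^{-2})$.

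Suppose next that $\ell\le(\log n)^2$. For $f\in C_c^\infty(\mathbb R)$, and also for $f=V$,
$$\sum_i\big(f(x_i+\sigma G_i)-f(x_i)\big)=\sigma\sum_if'(x_i)G_i+\frac{\ell^2}2\mu_k(f'')+O\big((1+\ell^3)n^{-1/2}\big)$$
in conditional $L^2$. The function $z\mapsto1\wedge e^{-z}$ is bounded and Lipschitz. So the conditional acceptance probability is $\operatorname{acc}+o(1)$. For $f\in C_c^\infty(\mathbb R)$, Gaussian integration by parts gives
$$n\,\mathbb E[\mu_{k+1}(f)-\mu_k(f)\mid\text{past}]=\tfrac12\Gamma\,\mu_k(f'')-\mathcal G\,\mu_k(V'f')+o(1).$$
By the previous paragraph, both statements hold uniformly over all values of $\ell$.

The conditional variance of each increment is $O((\log n)^8/n^2)$, so the martingale part vanishes. The drift is bounded, which gives tightness and continuity of the limits.

The measures $du\,\delta_{\ell_{\lfloor nu\rfloor}}(d\ell)$ live on the compact set $[0,t]\times[0,\infty]$. Along a subsequence, they converge jointly with the flow to a measure $du\,\rho_u(d\ell)$. The limiting flow is a weak solution of the Fokker–Planck equation associated with (2), with bounded coefficients $\Gamma_u$ and $\mathcal G_u$.

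By the superposition principle [18], a weakly continuous probability solution of such an equation, with integrable coefficients, is the marginal flow of a solution of the martingale problem. This proves the first assertion. The second follows from the continuity of $\operatorname{acc}$. ∎

### 6.2. Practical counterparts

Fix a large $R$ and a time $t<\exp(c(\log R)^{(2-p)/p})$. By Theorem 2 and Proposition 2, the following holds for every adaptive algorithm, with probability tending to one as $n\to\infty$. Throughout the first $nt$ iterations, fewer than a quarter of the coordinates lie in $[-k_0,k_0]$, an interval of target mass $3/4$.

If the algorithm keeps its acceptance probability in a fixed compact subinterval of $(0,1/2)$, apart from $o(n)$ iterations, the same is true up to $t=R^{2-p-o(1)}$. On these targets, a fast burn-in thus calls for a much lower acceptance rate than the usual one, until the coordinates in the tails have returned.

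These conclusions depend on the order of the limits. We make no claim when $n$ is fixed and $R\to\infty$. We also leave open the exact constant in the exponent of Theorem 2, and the case $p\le1$.

## Appendix: Proof of Lemma 1

Let $\varphi=\Phi'$, let $m(x)=\Phi(-x)/\varphi(x)$ be the Mills ratio, and put $\theta(u)=u\,m(u)$. We use the following classical facts (see [17] for the first, and the continued fraction of $m$ for the others):
$$0<(1/m)'<1,\qquad 1/m(x)>x,\qquad\frac1{u^2+3}<1-\theta(u)<\frac1{u^2+1}\quad(u>0).$$

Consider first a single $\ell\in(0,\infty)$. Since $X_t$ is not almost surely zero, $a>0$. Set
$$\omega=\frac ab,\qquad u=\frac{\ell b}{2\sqrt a},\qquad v=\ell\sqrt a=2\omega u,\qquad w=v-u.$$
Then $Z=uv+vN$ with $N$ standard normal, and a Gaussian computation gives
$$\operatorname{acc}=\varphi(u)\big(m(u)+m(w)\big),\qquad b\mathcal G=2uv\,\varphi(u)m(w),\qquad T=\frac12\Big(1+\frac{m(u)}{m(w)}\Big).\tag{23}$$
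In particular, $T\ge1/2$. By the mean value theorem applied to $1/m$, we have $T-1=\vartheta\,\theta(u)(\omega-1)$ for some $\vartheta\in(0,1)$. Therefore
$$\frac1{u^2+3}<\eta=1-\vartheta\,\theta(u)<1.\tag{24}$$

(a) Splitting the expectation which defines $\mathcal G$ at $Z=uv/2$ gives
$$b\mathcal G\le2uv\,e^{-uv/2}+2u\,\varphi(u/2)\le3.$$
Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\sqrt a\,\mathcal G=\ell\,\big|\mathbb E[N(1\wedge e^{-Z})]\big|\le\sqrt\Gamma.$$

(b) If $\omega\ge1$, then $w\ge v/2$. So $b\mathcal G\le4u\varphi(u)\le Ce^{-2u^2/5}$. By (24), this gives the stronger bound
$$b\mathcal G\le Ce^{-2/(5\eta)}.\tag{25}$$

(c) If $\omega\le1/4$, then $1-\eta=(1-T)/(1-\omega)\le2/3$. Otherwise $w\ge-u/2$, and
$$\alpha\le2\varphi(u)m(-u/2)\le2e^{-3u^2/8}.$$
We conclude by (24).

(d) We have $T\ge\frac12(1+w\,m(u))\ge\theta(u)\omega$, so $a-bT\le a/(1+u^2)$. Moreover $\Phi(-u)\le\operatorname{acc}\le\alpha$, so $u\ge|\Phi^{-1}(\alpha)|$.

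(e) If $\omega\ge1$, then $v\ge w\ge u\ge|\Phi^{-1}(\alpha_+)|$ and $\alpha\le2\varphi(u)/u$. Hence
$$b\mathcal G\ge2u\varphi(u)\theta(w)\ge c(\alpha_+)\alpha.$$
If $\omega\le1$, then $T\le1$, so $b\mathcal G\ge b\Gamma/2=uv\,\alpha$. Also $\alpha\ge e^{-uv}/2$, so $uv\ge\log(1/(2\alpha_+))$.

Consider finally a general $\rho_t$. The quantities $T$ and $\eta$ are then the averages of $T(\ell)$ and $\eta(\ell)$ under the probability measure $\mathcal G\,d\rho_t/\mathcal G_t$. Statements (a), (c), (d) and (e) follow by averaging, with Jensen's inequality for $a\mathcal G_t^2\le\Gamma_t$. For (b), the set $\{\ell:\eta(\ell)\le2\eta\}$ carries at least half of this measure. By (25), $b\mathcal G_t\le2Ce^{-1/(5\eta)}$. ∎
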